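# Pipelined Set Cover with $k$ Sets: A $(4-\Omega(k^{-1/3}))$-Approximation and a Matching Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pipelined set cover, $k$ sets with per-element processing costs must be ordered so as to minimize the cost of passing each element through the sets until it is covered. The greedy algorithm is a 4-approximation, and no smaller constant is achievable unless P = NP. We give a deterministic polynomial-time algorithm with ratio $4-\Omega(k^{-1/3})$ for explicitly given instances with arbitrary costs and element weights. It returns the better of the greedy ordering and a rounding of the time-indexed linear program. The exponent is optimal for this relaxation, whose integrality gap we show to be $4-\Theta(k^{-1/3})$. Greedy alone cannot attain the new bound, since its worst-case ratio is at least $4-O(k^{-2/3})$. Both lower bounds use nonuniform costs. Finally, for uniform costs and every real $p\ge1$, we show that greedy is a $(1+1/p)^{1+1/p}$-approximation for the $l_p$-norm of the costs paid by the sets.

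## 1 Motivation

A query processor that evaluates a conjunction of filters can discard a record as soon as one filter rejects it. The order of evaluation therefore determines how much work is done. For example, a payment system may screen transactions with a cheap test on the amount, a slower lookup of the merchant, and an expensive classifier. If the first two tests reject nearly the same records, running both before the classifier gains little. A good order must take account of the costs of the filters and of their correlations.

Munagala, Babu, Motwani, and Widom [12] modeled this task as *pipelined set cover*. Records are elements, and a filter is the set of records it rejects. Their main theorem is that greedy is a 4-approximation for arbitrary processing costs. They also observed numerically, for uniform costs, that the ratio is well below 4 when there are few sets. This raises the question of how far below 4 one can get with $k$ sets of arbitrary costs, and whether greedy is the right algorithm for doing so.

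## 2 Our Contribution

For uniform costs, the factor 4 goes back to Bar-Noy et al. [4] and to Feige, Lovász, and Tetali [6]. The latter proved that a ratio of $4-\epsilon$ is NP-hard for every fixed $\epsilon>0$, so only a lower-order improvement is possible in general. Later work extended the factor 4 to submodular coverage and other ordering problems [9, 15], and to local search under further assumptions [11]. It has also been obtained by rounding linear programs [2], including for a generalization with arbitrary costs [3]. Most recently, Sheng, Xu, and Zhang [13] reached it for general covering requirements and unit costs, with an additive saving of half the total element weight. For arbitrary costs, the best earlier guarantee known to us is 4.

### 2.1 An Improved Approximation Algorithm

We give a deterministic polynomial-time algorithm with ratio $4-\kappa k^{-1/3}$, where $\kappa>0$ is an absolute constant (Theorem 1). Costs and weights are arbitrary. The algorithm needs the list of elements in each set, and not only selectivity estimates. The constant $\kappa$ is extremely small, and the interest of the result lies in the dependence on $k$.

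We divide the fractional schedule into short windows of time and find a saving in each of three situations:

- If an element is covered gradually over many windows, a convexity inequality in the analysis of randomized rounding has slack.
- If it is covered within a few windows in which few sets begin, sampling from a small number of bins covers it faster than independent sampling does.
- Only a few windows can contain the beginnings of many sets. If these carry a constant fraction of the fractional cost, greedy itself beats 4.

Our sampling rates are those of the harmonic kernel of Bansal et al. [2] and the Poisson rounding of Bansal, Huang, and Zhu [3]. Grouping fractional mass into bins is familiar from Shmoys and Tardos [14], and gains from dependent rounding are known for maximum coverage [1, 7]. Our analysis of greedy refines the histogram argument of [6]. What is new is the construction of the bins, the sensitivity of greedy to concentrated fractional cost, and the combination of the two.

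### 2.2 Lower Bounds and Other Norms

With nonuniform costs, the relaxation has integrality gap at least $4-O(k^{-1/3})$ (Theorem 2). No rounding measured against it can therefore improve the exponent. We do not prove a matching hardness result for all polynomial-time algorithms.

We also give nonuniform instances on which greedy has ratio $4-O(k^{-2/3})$ (Theorem 3). For large $k$, our guarantee is thus better than any that a sharper analysis of greedy could give.

For the $l_p$-norm objective with integer $p$, the ratios in [12] are $9^{1/p}$ for greedy with uniform costs and $4^{1/p}$ for local search with arbitrary costs. For uniform costs and sets that cover all elements, we improve both to $(1+1/p)^{1+1/p}$ for $p>1$ (Theorem 4).

### 2.3 Organization

- Section 3 defines the problem and its relaxation.
- Section 4 bounds greedy in terms of the fractional solution.
- Section 5 presents the rounding algorithm and proves the main theorem.
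- Section 6 gives the two lower bounds.
- Section 7 treats $l_p$-norms.

## 3 Preliminaries

An instance consists of elements $e$ with weights $w_e>0$ and sets $S_1,\dots,S_k$ with costs $c_i\ge0$. Under an ordering of the sets, element $e$ pays $w_e$ times the total cost of the sets up to and including the first one that contains it. The *pipelined cost* is the sum of these payments, and $OPT$ is its minimum.

Sets of cost zero can be applied first and removed with their elements. An element in no set pays the same under every ordering and can also be removed. We therefore assume that the sets cover the elements and, after scaling, that $\min_i c_i=1$. Write $W=\sum_e w_e$, $C=\sum_i c_i$, and $x_+=\max(x,0)$.

### 3.1 The Relaxation

Think of cost as time. A *preemptive schedule* gives each $S_i$ finitely many time intervals of total length $c_i$, with no two intervals overlapping. If $X_i(t)$ is the fraction of $S_i$ processed by time $t$, the value of the schedule is
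$$\sum_e w_e\int_0^\infty\Big(1-\sum_{i:\,e\in S_i}X_i(t)\Big)_+dt .$$
Let $FRAC$ be the infimum of this value. An ordering is a schedule whose value is at most its pipelined cost, so $FRAC\le OPT$.

To obtain a program of polynomial size, set
$$\alpha=10^{-6},\quad \Lambda=10^{24},\quad m=\lceil\Lambda k^{1/6}\rceil,\quad K=m^3,\quad \gamma=1+\frac1{2K},\quad g_l=\frac{\gamma^l}{K}.$$
We have not tried to optimize the constants. *Slot* $l$ is the interval $(g_{l-1},g_l]$, for $1\le l\le M$, where $M$ is the least integer with $g_M\ge C+1$. Consider the following program in nonnegative variables:
$$\text{minimize}\quad\sum_e w_e\sum_l g_l u_{el},\quad\text{subject to:}$$
$$\sum_l x_{il}=1\ \ \forall i,\qquad \sum_i c_ix_{il}\le g_l-g_{l-1}\ \ \forall l,$$
$$\sum_l u_{el}=1\ \ \forall e,\qquad u_{el}\le\sum_{i:\,e\in S_i}x_{il}\ \ \forall e,l.$$
Since $M=O(K\log(KC))$, it can be solved in polynomial time. Let $V$ be its optimal value.

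**Lemma 1.** $V\le(1+3/K)\,FRAC$.

*Proof.* Take any preemptive schedule and remove its idle time, which does not increase its value. The integral for element $e$ is the mean $\tau_e$ of the distribution function $\min(1,\sum_{i:e\in S_i}X_i(t))$. This function is at most $t$, because all costs are at least 1. Hence $\tau_e\ge1/2$.

Delay the schedule by $g_0=1/K$. Let $x_{il}$ be the fraction of $S_i$ processed in slot $l$, and let $u_{el}$ be the increase of the delayed distribution function in that slot. This solution is feasible, and $\sum_l g_lu_{el}\le\gamma(\tau_e+1/K)\le(1+3/K)\tau_e$. ∎

### 3.2 The Tape and Its Windows

Fix an optimal solution. Lay out intervals of lengths $x_{il}$ side by side, in lexicographic order of $(l,i)$. We call the resulting interval the *tape*. Each point $p$ of the tape has a set $i(p)$, a slot $l(p)$, and a time $t(p)=g_{l(p)}$. The points of each set have total length 1, and
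$$\int_{t(p)\le t}c_{i(p)}\,dp\le t\qquad\text{for all }t\ge0. \tag{1}$$

Among the points whose set contains $e$, let $P_e$ be the leftmost portion of length 1. Put $L_e=\int_{P_e}t(p)\,dp$. Given $x$, the best choice of $u$ uses the earliest available slots, so $V=\sum_ew_eL_e$. By (1), the points with $t(p)\le t$ have length at most $t$, and so $L_e\ge1/2$.

Group the slots into *windows* of $m^2$ consecutive slots (the last may be shorter). Two times in the same window differ by a factor of at most $\gamma^{m^2}\le1+1/m$.

The *head* of a set is the leftmost portion of its points of length $1/m^2$. Its other points form its *tail*. A window is *crowded* if the head points in it have total length more than $m^2$. All heads together have length $k/m^2$, so the number $N$ of crowded windows satisfies
$$N\le k/m^4\le m^2/\Lambda^6. \tag{2}$$
Let $H_e$ be the part of the integral $L_e$ that comes from crowded windows, and let $H=\sum_ew_eH_e$.

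## 4 Greedy Algorithm

Greedy repeatedly chooses a set of largest *rate*, meaning newly covered weight divided by cost. We show that it beats 4 when $H$ is large.

**Lemma 2.** $\displaystyle GREEDY\le\frac{4}{1-m^{-2}}\Big(V-\frac{H}{N+m}\Big).$

*Proof.* Put density $w_e$ on the pairs $(e,p)$ with $p\in P_e$, for a total measure of $W$. For $y>0$, let $T(y)$ be the least $t\ge0$ such that the pairs with $t(p)>t$ have measure at most $y$. Thus $T$ is the nonincreasing rearrangement of $t(p)$, and $\int_0^\infty T=V$. The integral of $T$ over those $y$ for which $T(y)$ lies in a crowded window is $H$.

Consider a greedy step of rate $\lambda$ that reduces the uncovered weight from $R>0$ to $R'$. Its cost is $(R-R')R/\lambda$. For $0<y<R$, the pairs with $e$ uncovered and $t(p)\le T(y)$ have measure at least $R-y$. Each $S_i$ contains uncovered weight at most $\lambda c_i$, so by (1) this measure is at most $\lambda T(y)$. Taking $y=\theta r$, with $r\in(R',R]$ and $0<\theta<1$, gives
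$$\frac R\lambda\le\frac{R\,T(\theta r)}{R-\theta r}\le\frac{T(\theta r)}{1-\theta}.$$

We use the two values $\theta_\pm=(1\pm1/m)/2$, and write $q=\theta_-/\theta_+$. Summing over the steps and substituting $y=\theta_+r$, we get
$$GREEDY\le\int_0^W\min\Big\{\frac{T(\theta_+r)}{\theta_-},\frac{T(\theta_-r)}{\theta_+}\Big\}dr\le\frac{1}{\theta_+\theta_-}\int_0^\infty\min\{T(y),qT(qy)\}\,dy .$$
The right side equals $4(V-\Delta)/(1-m^{-2})$, where
$$\Delta=\int_0^\infty\big(T(y)-qT(qy)\big)_+dy.$$

It remains to show that $H\le(N+m)\Delta$. Fix a crowded window. The values $y$ for which $T(y)$ lies in it form an interval $I$. Suppose that $I$ is nonempty, with left endpoint $a$. The part of $I$ up to $a/q$ contributes at most
$$\int_a^{a/q}T(y)\,dy=\int_0^{a/q}\big(T(y)-qT(qy)\big)dy\le\Delta .$$
Over all crowded windows, these parts contribute at most $N\Delta$.

If $y\in I$ and $y>a/q$, then $qy\in I$, so $T(qy)\le(1+1/m)T(y)$. Since $q(1+1/m)=1-1/m$, it follows that $T(y)\le m\,(T(y)-qT(qy))$. The intervals of different windows are disjoint, so all such $y$ together contribute at most $m\Delta$. ∎

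## 5 Rounding Algorithm

We now construct an ordering that beats 4 when $H$ is small. We first describe it as a random ordering.

### 5.1 Bins and Trials

A *bin* $b$ is a density $f_b$ on the tape with total mass at most 1. Each window has two kinds of bins.

- If its head points have total length $\mu$, it has $\max(m^2,\lceil\mu\rceil)$ identical *head bins*. Their densities are constant on these points, zero elsewhere, and sum to 1 on these points.
- For each set, cut its tail points in the window, from left to right, into pieces of length $1/m^2$. The last piece may be shorter. Each piece is a *tail bin* with density 1.

There are polynomially many bins, and $\sum_bf_b(p)=1$ at every point. Fix an element $e$ and let $y_b=\int_{P_e}f_b$.

**Lemma 3.** Every bin has $y_b\le1/m^2$. In a window that is not crowded, at most $3m^2$ bins have $y_b>0$.

*Proof.* The first claim holds because $P_e$ has length 1, head bins have density at most $1/m^2$, and tail bins have mass at most $1/m^2$.

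A window that is not crowded has $m^2$ head bins. If $P_e$ meets the tail of a set, it contains the whole head of that set, so this happens for at most $m^2$ sets. For each such set $S_i$, the portion of its tail in the window that belongs to $P_e$ is an initial segment, of some length $z_i$. This segment overlaps at most $m^2z_i+1$ pieces. Since $\sum_iz_i\le1$, at most $2m^2$ tail bins have $y_b>0$. ∎

Let $M'$ be the least multiple of $K$ that is at least $2M+4K$. The algorithm has *ticks* $1,\dots,M'$, grouped into *rounds* of $K$ consecutive ticks. For every round and every bin $b$, it performs one independent *trial*:

1. Choose a tick $l$ uniformly from the round.
2. Independently draw a point $p$ with density $f_b$. With the remaining probability, do nothing.
3. If $l(p)\le l$, request $S_{i(p)}$ at tick $l$.

The output lists the requested sets in order of their ticks, with ties broken arbitrarily and repetitions deleted. All other sets are appended at the end.

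### 5.2 The Cost of an Element

Say that a trial *hits* $e$ if it makes a request with $p\in P_e$. Let $\Phi_e$ be the total cost of the requests at ticks up to and including the tick of the first hit. If there is no hit, let $\Phi_e$ be the cost of all requests plus $C$. The output has pipelined cost at most $\sum_ew_e\Phi_e$.

Let $\xi$ be the slot of a uniformly random point of $P_e$, so that $L_e=\mathbf E\,g_\xi$. Put $\Theta_l=(l-\xi)_+/K$. For a trial $\sigma$ and $l\le M'+1$, let $h_\sigma(l)$ be the probability that $\sigma$ hits at a tick before $l$. Since the bin densities sum to 1,
$$\sum_\sigma h_\sigma(l)=\frac1K\sum_{l'<l}\Pr[\xi\le l']=\mathbf E\,\Theta_l .$$
The probability of no hit before tick $l$ is therefore
$$Q_l=\prod_\sigma(1-h_\sigma(l))\le\exp\Big(-\mathbf E\,\Theta_l-\frac12\sum_\sigma h_\sigma(l)^2\Big). \tag{3}$$
In particular, $CQ_{M'+1}\le C\exp(-M/K)\le C\gamma^{-M}\le1/K\le2L_e/K$.

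Let $a_b(l)=\int_{l(p)\le l}c_{i(p)}f_b(p)\,dp$. The trial $\sigma$ of bin $b$ in the round containing $l$ requests expected cost $a_b(l)/K$ at tick $l$. This request counts toward $\Phi_e$ exactly when no other trial hits before $l$. That event is independent of $\sigma$. Since $h_\sigma(l)\le y_b\le1/2$, its probability is
$$Q_l/(1-h_\sigma(l))\le Q_l(1+2y_b).$$

By (1), $\sum_ba_b(l)\le g_l$. Every slot up to $l$ has length at most $g_l/(2K)$, so the bins of a single window contribute at most $g_l/(2m)$ to this sum. If $Y_j$ is the length of $P_e$ in window $j$, those bins also have $y_b\le\min(m^{-2},Y_j)$. Hence
$$\mathbf E\,\Phi_e\le(1+\eta)B+\frac{2L_e}K, \tag{4}$$
where
$$B=\frac1K\sum_{l=1}^{M'}g_lQ_l,\qquad\eta=\frac1m\sum_j\min(m^{-2},Y_j)\le\frac1m .$$

To bound $B$, we use the following estimate, valid for every slot $s$ and every $a>1/2$:
$$\frac1K\sum_{l\ge1}g_l\exp\Big(-\frac{a(l-s)_+}K\Big)\le g_s\Big(2+\frac1{a-1/2}+\frac1K\Big). \tag{5}$$
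Indeed, $\sum_{l<s}g_l\le g_s/(\gamma-1)=2Kg_s$. The other terms are bounded by a geometric series, using $\gamma\le\exp(1/(2K))$ and $1/(1-\exp(-x))\le1+1/x$.

By (3) and Jensen's inequality, $Q_l\le\mathbf E\exp(-\Theta_l)$. Averaging (5) over $s=\xi$, with $a=1$, gives
$$B\le\frac1K\sum_{l\ge1}g_l\,\mathbf E\exp(-\Theta_l)\le(4+1/K)L_e. \tag{6}$$
This is the usual factor 4. The next lemma finds the slack in (6).

### 5.3 Improving the Bound

**Lemma 4.** For every element $e$,
$$\mathbf E\,\Phi_e\le\Big(4-\frac{2\alpha}{m^2}\Big)L_e+\frac{H_e}{m^2}.$$

*Proof.* Let $\xi_0$ be the least slot with $\Pr[\xi\le\xi_0]\ge3/4$, and put $\bar g=g_{\xi_0}$. Then $\Pr[\xi\ge\xi_0]\ge1/4$.

Suppose first that $L_e\ge2\bar g$. We have $\mathbf E\,\Theta_l\ge\frac34(l-\xi_0)_+/K$, so (3) and (5) give $B\le(6+1/K)\bar g$. By (4), $\mathbf E\,\Phi_e\le3.5L_e$, which suffices.

From now on assume $L_e<2\bar g$. We measure the spread of $\xi$ by
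$$D=\mathbf E\min\{(\xi-\xi_0)^2/K^2,\,1\}.$$

*The loss $\eta$.* The slots within distance $Km^{-1/3}$ of $\xi_0$ meet at most $4m^{2/3}$ windows. By Markov's inequality, the part of $P_e$ outside these slots has length at most $m^{2/3}D$. Therefore
$$\eta\le m^{-1/3}(4m^{-2}+D). \tag{7}$$

*The saving from spread.* Consider a tick with $\xi_0+K\le l<\xi_0+2K$. Let $Z=\exp(-\Theta_l/2)$, which is a nondecreasing function of $\xi$, and let $Z_0$ be its value at $\xi_0$. By (3) and Jensen's inequality,
$$Q_l\le(\mathbf EZ)^2=\mathbf E\exp(-\Theta_l)-\operatorname{Var}Z .$$
Let $Z'$ be an independent copy of $Z$. Each of the events $Z'\le Z_0$ and $Z'\ge Z_0$ has probability at least $1/4$. So for every value of $Z$, we have $|Z-Z'|\ge|Z-Z_0|$ with probability at least $1/4$. It follows that
$$\operatorname{Var}Z=\tfrac12\mathbf E(Z-Z')^2\ge\tfrac18\mathbf E(Z-Z_0)^2.$$
When $|\xi-\xi_0|\le K$, we have $\Theta_l=(l-\xi)/K\in[0,3]$. The mean value theorem, together with monotonicity for more distant $\xi$, gives
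$$|Z-Z_0|\ge\tfrac12\exp(-3/2)\min\{|\xi-\xi_0|/K,\,1\}.$$
Thus $\operatorname{Var}Z\ge D/650$. There are $K$ such ticks, each with $g_l\ge\bar g$. They improve (6) by at least $\bar gD/650$.

*The saving from bins.* Call a point of $P_e$ *near* if its slot is within $m^2$ of $\xi_0$. Near points lie in at most three windows. Let $\nu'$ be their total length in crowded windows, and $\nu$ their total length in the other windows. By Markov's inequality, the rest of $P_e$ has length at most $m^2D$, so
$$\nu+\nu'+m^2D\ge1. \tag{8}$$

Some complete round lies within the ticks $[\xi_0+K,\xi_0+3K)$. In that round, every near point that is drawn produces a hit. By Lemma 3, the mass $\nu$ is shared among at most $9m^2$ bins. For $\xi_0+3K\le l<\xi_0+4K$, the Cauchy–Schwarz inequality therefore gives
$$\sum_\sigma h_\sigma(l)^2\ge\frac{\nu^2}{9m^2}.$$
For these ticks we also have $\mathbf E\exp(-\Theta_l)\ge\frac14\exp(-4)$. Using (3), Jensen's inequality, and $1-\exp(-x)\ge x/2$ on $[0,1]$, we obtain
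$$Q_l\le\exp\Big(-\frac{\nu^2}{18m^2}\Big)\mathbf E\exp(-\Theta_l)\le\mathbf E\exp(-\Theta_l)-\frac{\nu^2}{8000m^2}.$$
These $K$ ticks are disjoint from those used for the first saving. They improve (6) by a further $\bar g\nu^2/(8000m^2)$.

*Combining the estimates.* Substitute both savings and (7) into (4), using $\bar g>L_e/2$ and $B\le5L_e$. Since $m^{1/3}\ge10^8$,
$$\begin{aligned}\frac{\mathbf E\,\Phi_e}{L_e}&\le4+\frac3K+5m^{-1/3}\Big(\frac4{m^2}+D\Big)-\frac D{1300}-\frac{\nu^2}{16000m^2}\\&\le4+\frac\alpha{m^2}-\frac{m^2D+\nu^2}{16000m^2}.\end{aligned}$$
One of the three terms in (8) is at least $1/3$, so $m^2D+\nu^2\ge1/9-\nu'$. Near points have time at least $\bar g/2$, so $H_e\ge\nu'\bar g/2\ge\nu'L_e/4$. Consequently
$$\mathbf E\,\Phi_e\le\Big(4+\frac\alpha{m^2}-\frac1{144000m^2}\Big)L_e+\frac{H_e}{4000m^2},$$
which implies the lemma. ∎

### 5.4 The Deterministic Algorithm

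Cut the tape at the endpoints of all the intervals used to define its layout, the bins, and the sets $P_e$. This leaves polynomially many intervals, and only the interval containing a drawn point matters. Each trial therefore has polynomially many outcomes, with rational probabilities.

Suppose the outcomes of some trials have been fixed. The conditional expectation of $\Phi_e$ is a sum over trials and ticks. Each term is the expected cost requested there, multiplied by the probabilities that the other trials do not hit earlier. One further product accounts for the case of no hit. This can be evaluated exactly in polynomial time. Fixing the trials one at a time by the method of conditional expectations, and applying Lemma 4, we find an ordering of cost at most
$$\Big(4-\frac{2\alpha}{m^2}\Big)V+\frac H{m^2}.$$

Our algorithm returns the better of this ordering and the greedy ordering. There are two cases.

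**Case 1:** $H\le\alpha V$. The rounded ordering costs at most $(4-\alpha/m^2)V$.

**Case 2:** $H>\alpha V$. By (2) and $m\ge\Lambda$, we have $N+m\le2m^2/\Lambda$. Hence $H/(N+m)\ge2V/m^2$, and Lemma 2 gives
$$GREEDY\le4\,\frac{1-2m^{-2}}{1-m^{-2}}\,V\le\Big(4-\frac4{m^2}\Big)V.$$

By Lemma 1, in both cases the output costs at most
$$\Big(4-\frac\alpha{m^2}\Big)\Big(1+\frac3{m^3}\Big)FRAC\le\Big(4-\frac{\alpha}{2m^2}\Big)FRAC.$$
As $m\le2\Lambda k^{1/6}$, this proves our main result with $\kappa=\alpha/(8\Lambda^2)$.

**Theorem 1.** *There are an absolute constant $\kappa>0$ and a deterministic polynomial-time algorithm with the following guarantee. For every explicitly given pipelined set cover instance with $k$ sets and arbitrary nonnegative rational costs and weights, it returns an ordering of cost at most $(4-\kappa k^{-1/3})\,OPT$. When the costs are positive and the sets cover the elements, the same bound holds with $FRAC$ in place of $OPT$.*

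## 6 Lower Bounds

Both constructions use many scales of cost, as in the tight examples for the factor 4 [5, 6]. To control the lower-order term, we choose the scales from a near-extremal function for Hardy's inequality [10]. In this section $m$ is a large free integer and $\mathrm e$ is the base of the natural logarithm. Costs and weights may be scaled and perturbed to rationals, and instances may be padded with empty sets.

Given an ordering that covers all elements, let $\tau(\lambda)$ be the total cost of the sets whose rate, when applied, exceeds $\lambda$. Let $\rho(t)$ be the rate of the set being processed at time $t$. Then
$$\text{pipelined cost}\ge\int_0^\infty t\rho(t)\,dt=\int_0^\infty\!\!\int_{\rho(t)>\lambda}t\,dt\,d\lambda\ge\frac12\int_0^\infty\tau(\lambda)^2d\lambda. \tag{9}$$

Define the continuous function
$$\varphi(u)=\begin{cases}2\mathrm e^{(u+m-2)/2}&u<2-m,\\ m-|u|&2-m\le u\le m,\\0&u>m.\end{cases}$$
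Let $\delta$ be $1/m$ or $1/m^2$, and let $J=(2m-2)/\delta$. For $0\le j\le J$, put
$$u_j=m-j\delta,\qquad\lambda_j=\mathrm e^{u_j},\qquad s_j=\mathrm e^{-u_j/2}\varphi(u_j),$$
and set $\lambda_{J+1}=0$. The function $\mathrm e^{-u/2}\varphi(u)$ is strictly decreasing on $[2-m,m]$. So $s_0=0$, and $d_j=s_j-s_{j-1}$ is positive for $1\le j\le J$.

Let $s(\lambda)$ be the sum of the $d_j$ with $\lambda_j>\lambda$, and let $E=\int_0^\infty s(\lambda)^2d\lambda$. Summation by parts gives
$$\sum_{j=1}^J\lambda_jd_j\,\frac{s_{j-1}+s_j}2=\frac E2. \tag{10}$$

**Lemma 5.** We have $E=\Theta(m^3)$. Moreover, let $0\le\beta\le2/m^2$ and
$$\tau_\beta(\lambda)=\int_\lambda^\infty s(\mu)\Big(\frac\lambda\mu\Big)^\beta\frac{d\mu}\mu .$$
Then $\int_{\lambda_J}^\infty\tau_\beta(\lambda)^2d\lambda\ge(4-O(m^{-2}))E$.

*Proof.* Put $\psi(u)=\mathrm e^{u/2}s(\mathrm e^u)$, so that $\|\psi\|^2=E$ in $L^2(\mathbb R)$. Outside $[u_J,m]$, we have $\psi=\varphi$. For $u\in[u_{j+1},u_j)$ with $0\le j<J$, we have $\psi(u)=\mathrm e^{(u-u_j)/2}\varphi(u_j)$. Hence $\psi\le m$ and $|\psi-\varphi|\le\delta m/2+\delta\le1$, which gives $\|\psi-\varphi\|^2\le2m$.

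Since $\|\varphi\|^2=\Theta(m^3)$, the first claim follows. Since $\|\varphi'\|^2\le2m$, we also have, for $x\ge0$,
$$\|\psi(\cdot+x)-\psi\|\le(x+2)\sqrt{2m}.$$

Now let
$$\chi(u)=\mathrm e^{u/2}\tau_\beta(\mathrm e^u)=\int_0^\infty\psi(u+x)\,\mathrm e^{-(1/2+\beta)x}dx.$$
Then
$$\langle\chi,\psi\rangle=\int_0^\infty\mathrm e^{-(1/2+\beta)x}\Big(E-\tfrac12\|\psi(\cdot+x)-\psi\|^2\Big)dx\ge\frac E{1/2+\beta}-O(m).$$
The range $u<u_J$ contributes at most $8m$ to this inner product, because $\chi\le2m$ and $\psi$ has integral 4 there. Therefore $\int_{u_J}^\infty\chi\psi\ge(2-O(m^{-2}))E$. By the Cauchy–Schwarz inequality, $\int_{u_J}^\infty\chi^2\ge(4-O(m^{-2}))E$, which is the second claim. ∎

### 6.1 Integrality Gap

Take $\delta=1/m$ and $f=m^2$. For each $j=1,\dots,J$, use a copy of the standard gap instance for maximum coverage. Group $j$ has $f^2$ sets, each of cost $d_j/f$. For every choice of $f$ of these sets, it has one element that belongs to exactly those sets. The elements of the group have equal weights, summing to $\lambda_jd_j$. There are $Jf^2\le2m^6$ sets in all.

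During $(s_{j-1},s_j]$, process a fraction $1/f$ of each set of group $j$. Finish all sets after time $s_J$. Every element of group $j$ receives exactly one unit of coverage in its interval. The weighted coverage grows there at the constant rate $\lambda_j$. By (10), $FRAC\le E/2$.

Now consider any ordering. For $0\le a\le f(f-1)$, the $(a+1)$st set taken from group $j$ has rate
$$\lambda_jf\,\frac{\binom{f^2-a-1}{f-1}}{\binom{f^2}f}=\lambda_j\prod_{r=1}^{f-1}\Big(1-\frac a{f^2-r}\Big)\ge\lambda_j\Big(1-\frac a{f(f-1)}\Big)^{f-1}.$$
Put $\beta=1/(f-1)$. For $\lambda<\lambda_j$, at least $f(f-1)(1-(\lambda/\lambda_j)^\beta)$ sets of the group thus have rate above $\lambda$. Their total cost is at least
$$d_j\,\frac{1-(\lambda/\lambda_j)^\beta}\beta=d_j\int_\lambda^{\lambda_j}\Big(\frac\lambda\mu\Big)^\beta\frac{d\mu}\mu .$$
Summing over the groups gives $\tau\ge\tau_\beta$. By (9) and Lemma 5, $OPT\ge(4-O(m^{-2}))E/2$.

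For a given large $k$, choose the largest $m$ with $2m^6\le k$. Together with Theorem 1, this yields the following.

**Theorem 2.** *Over instances with $k$ sets that cover the elements, arbitrary positive costs, and any number of weighted elements, the supremum of $OPT/FRAC$ is $4-\Theta(k^{-1/3})$.*

The gap is not caused by preemption. Consider a random ordering that starts with $f$ random sets of group 1, continues with $f$ random sets of group 2, and so on. Let $X_i(t)$ be the probability that $S_i$ is *completed* by time $t$. Each element of group $j$ then gains $1/f$ at each time $s_{j-1}+rd_j/f$, for $r=1,\dots,f$. The objective of Section 3.1 is at most $(1+1/f)E/2$, so the same gap persists.

### 6.2 A Bad Instance for Greedy

Take $\delta=1/m^2$. For $1\le i\le j\le J$, create an element $v_{ij}$ of weight $d_i(\lambda_j-\lambda_{j+1})$. As in [5], the good sets are the rows and greedy is drawn to the columns:

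- $O_i=\{v_{ij}:j\ge i\}$ has cost $d_i$.
- $G_j=\{v_{ij}:i\le j\}$ has cost $(1-\delta)s_j(1-\lambda_{j+1}/\lambda_j)$.

There are $2J\le4m^3$ sets.

After $G_1,\dots,G_{j-1}$ have been applied, $O_i$ has rate $\lambda_{\max(i,j)}\le\lambda_j$. Each remaining $G_{j'}$ has rate $\lambda_{j'}/(1-\delta)$. Greedy therefore chooses $G_1,\dots,G_J$ in this order, without ties.

Since $1-\lambda_{j+1}/\lambda_j\ge\delta(1-\delta)$, this ordering satisfies, for $\lambda\ge\lambda_J$,
$$\tau(\lambda)\ge(1-\delta)^2\sum_{j:\,\lambda_j>\lambda}\delta s_j\ge(1-\delta)^2\tau_0(\lambda).$$
By (9) and Lemma 5, $GREEDY\ge(4-O(m^{-2}))E/2$.

On the other hand, $\sqrt{\lambda_j}\,d_j=\varphi(u_j)-\mathrm e^{-\delta/2}\varphi(u_{j-1})\le\delta m$. By (10), the ordering that begins with $O_1,\dots,O_J$ costs
$$\sum_j\lambda_jd_js_j=\frac E2+\frac12\sum_j\lambda_jd_j^2\le\frac E2+\frac{J\delta^2m^2}2\le\frac E2+m.$$
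As $E=\Theta(m^3)$, the ratio is at least $4-O(m^{-2})$. Choosing the largest $m$ with $4m^3\le k$ proves the next theorem.

**Theorem 3.** *There are instances with $k$ sets, nonuniform costs, and weighted elements on which greedy costs at least $(4-O(k^{-2/3}))\,OPT$.*

## 7 Extensions to Higher $l_p$ Norms

Suppose all costs are 1 and the sets cover the elements. Let $R_t$ be the weight left uncovered after $t$ greedy steps. The $l_p$ objective of [12] is $(\sum_{t\ge0}R_t^p)^{1/p}$. It differs from the $l_p$-norm of the elements' cover times, studied in [2, 8]. We again use the histogram argument of [6], now with a scaling that depends on $p$.

Let $R^*_s$ be the weight left after $s$ sets of an optimal ordering. For each step with $R_t>0$, put $d_t=R_t-R_{t+1}$. No set covers more than $d_t$ of the weight that remains at that step, so $R_s^*\ge R_t-sd_t$. For real $s\ge0$, define
$$F(s)=\max_t\,(R_t-sd_t)_+ .$$
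The function $F^p$ is convex, $F(0)=W$, and $F(s)\le R^*_s$ at integers $s$. The trapezoid rule gives
$$\int_0^\infty F^p\le\sum_{s\ge0}(R_s^*)^p-\frac{W^p}2.$$

For $r\in(R_{t+1},R_t]$, write $d(r)=d_t$, and let $I=\int_0^Wr^p/d(r)\,dr$. Then $\sum_{t\ge0}R_t^p\le W^p+I$.

Set $\theta=p/(p+1)$. Whenever $s<(1-\theta)r/d(r)$, we have $F(s)\ge r-s\,d(r)>\theta r$. Integrating over the levels $y=\theta r$ gives
$$\int_0^\infty F^p=\int_0^\infty py^{p-1}\,\big|\{s:F(s)>y\}\big|\,dy\ge p\theta^p(1-\theta)I=\theta^{p+1}I .$$
Since $\theta^{-(p+1)}\ge2$, we conclude that
$$\sum_{t\ge0}R_t^p\le W^p+\theta^{-(p+1)}\Big(\sum_{s\ge0}(R_s^*)^p-\frac{W^p}2\Big)\le\theta^{-(p+1)}\sum_{s\ge0}(R_s^*)^p.$$

**Theorem 4.** *If the costs are uniform and the sets cover the elements, then for every real $p\ge1$ greedy is a $(1+1/p)^{1+1/p}$-approximation for the $l_p$-norm of the costs paid by the sets.*

The quantity $(1+1/p)^{p+1}$ is strictly decreasing and equals 4 at $p=1$. The ratio is therefore below $4^{1/p}$ for every $p>1$.

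## 8 Conclusions and Future Work

We have shown that pipelined set cover with $k$ sets and arbitrary costs can be approximated within $4-\Omega(k^{-1/3})$. This matches the integrality gap of the time-indexed relaxation up to the constant in the second term, and greedy alone does not attain it. It remains open whether a stronger relaxation gives a better exponent. It is also open whether the same bound can be reached from selectivity estimates alone, or for general submodular coverage, since our rounding works with individual elements. Finally, the constant $\kappa$ would have to be greatly improved before the guarantee could matter for pipelines of practical length.
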